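\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theremark}{A\arabic{remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\lcb}{\mathrm{lcb}}
\newcommand{\lsgn}{\ell^{\mathrm{sgn}}}
\newcommand{\method}{\textsc{Reuse}}

\title{What Does It Take to Certify a Self-Improvement?\\
A Short Proof of the \method{} Guarantee Without Variance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
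A self-improving agent that consults one benchmark many times may overfit it.
For pass/fail tasks, \citet{sun2026} proved that their promotion rule \method{} is safe in this respect: with probability at least $1-\alpha$, all of its promotions are true improvements and its running certificate never overstates the total gain.
Their proof controls five failure events per comparison, and it combines Bernstein's inequality with a relative-entropy confidence bound for the variance.
We prove the same theorem, for the same algorithm and certificate, with neither of these tools.
The certificate needs to be checked only when the true gain is positive.
In that case the observed number of disagreements can replace the variance outright, as one application of Markov's inequality shows.
The proof is self-contained and gives slightly more: the certificate may be enlarged, and at the default parameters the failure probability is at most $\alpha/2$.
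\end{abstract}

\section{Introduction}
\label{sec:intro}

In recursive self-improvement, an agent proposes changes to itself and a benchmark decides which of them survive.
Each decision leaks information about the benchmark, so later proposals are not independent of the data that judge them \citep{dwork2015,blum2015}.
The \method{} rule of \citet{sun2026} responds by revealing only its decisions and reserving an error budget for every sequence of decisions that could occur.
Their main theorem states that, with high probability, the rule never promotes a candidate that fails to improve, and that a certificate accumulated along the run is a lower bound on the true progress.

The passage from one comparison to a whole run is a short union bound.
Most of the original proof concerns a single comparison, where it has three things to control.
\begin{itemize}
\item \textbf{The test.} An exact sign test may pass a candidate that is no better than the incumbent.
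\item \textbf{The binomial limits.} One branch of the certificate is built from two Clopper--Pearson limits, and either may be too high.
\item \textbf{The unknown variance.} The other branch is a Bernstein bound. It may fail because the sample mean is too high, or because an upper confidence bound for the variance is too low.
\end{itemize}

In this paper, we show that the variance does not have to be estimated.
Suppose that on $n$ tasks the two systems disagree $M$ times, and let $X$ be the candidate's wins minus its losses.
If the true gain $\mu$ is nonnegative, then for every $L>0$,
\begin{equation}
\label{eq:key}
\Prob\bigl(X>n\mu+\sqrt{2LM}\bigr)\le e^{-L}.
\end{equation}
The inequality is false for negative $\mu$, but it is not needed there, because such a candidate does harm only by passing the sign test.
To prove \eqref{eq:key}, we apply Markov's inequality to $e^{\lambda X}$ with a different $\lambda$ for each value of $M$.
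Tuning $\lambda$ to the data normally costs a union bound.
Here it costs nothing, since the terms to be added are $e^{-L}$ times the probabilities of disjoint events.

The paper makes two contributions.
\begin{itemize}
\item We give a complete proof of Theorem~1 of \citet{sun2026} from Markov's inequality and the monotonicity of binomial tails. It cites no concentration inequality and none of their lemmas.
\item The same proof lowers the failure probability by a constant factor and validates a larger certificate, in which the Bernstein branch becomes $(X-\sqrt{2LM})/n$.
\end{itemize}

\section{Methodology and Theoretical Guarantees}
\label{sec:method}

This section recalls the setting and the algorithm, both due to \citet{sun2026}, and then states the theorem.
The full proof is in Appendix~\ref{app:proofs}.

\subsection{Setting and objective}
\label{sec:setting}

A system $A$ earns a score $s(A,W)\in\{0,1\}$ on a task $W\sim Q$.
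Its value is $V(A)=\E\, s(A,W)$, and the gain of $B$ over $A$ is $\Delta(B,A)=V(B)-V(A)$.
One sample $S=(W_1,\ldots,W_n)$ of i.i.d.\ tasks from $Q$ serves for the entire run.

The run begins with a system $A_0$.
In round $t$, a proposer offers candidates $B_{t,1},\ldots,B_{t,K}$ and is told a decision $y_t\in\{0,\ldots,K\}$.
We set $A_t=A_{t-1}$ if $y_t=0$.
Otherwise $A_t=B_{t,y_t}$, and the round is a \emph{promotion}.
Let $\xi$ collect $A_0$, the development data and the proposer's randomness.

\begin{assumption}[Independent evaluation set]
\label{ass:indep}
$S$ and $\xi$ are independent.
\end{assumption}

\begin{assumption}[Decision-only feedback]
\label{ass:iso}
$B_{t,k}=f_{t,k}(\xi,y_{1:t-1})$ for fixed maps $f_{t,k}$.
The scores $s(A_0,w)$ and $s(f_{t,k}(\xi,h),w)$ are jointly measurable in $(\xi,w)$ for all $t$, $k$ and $h\in\{0,\ldots,K\}^{t-1}$.
\end{assumption}

The objective is that all promotions have positive gain and that the total gain $V(A_t)-V(A_0)$ is bounded from below at all times.

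\subsection{\method{} and its guarantee}
\label{sec:reuse}

Fix $\alpha,\rho\in(0,1)$ and nonnegative weights $(w_t)_{t\ge1}$ and $(v_p)_{p\ge0}$, each sequence with sum at most one.
If $p$ promotions precede round $t$, every comparison in that round receives the budget
\begin{equation}
\label{eq:alloc}
\delta_{t,p}=\frac{\alpha w_tv_p}{\binom{t-1}{p}K^{p+1}}.
\end{equation}

To compare $B$ with $A$ at budget $\delta$, put $Z_i=s(B,W_i)-s(A,W_i)$.
Let $n_+$ and $n_-$ count the indices with $Z_i=1$ and $Z_i=-1$, and write
\[
X=n_+-n_-,\qquad M=n_++n_-,\qquad G_m(k;u)=\Prob\bigl(\Bin(m,u)\ge k\bigr).
\]
The comparison \emph{passes} if $G_M(n_+;\tfrac12)\le\rho\delta$.
This is the exact sign test.

A comparison that passes also yields a lower bound $\ell^\star=\max\{\lsgn,\lcb\}$ on the gain.
Set $a=(1-\rho)\delta/4$ and $L=\ln(1/a)$.
The Clopper--Pearson limits $q_{\mathrm{lo}},d_{\mathrm{lo}}\in[0,1]$ solve
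\[
G_M(n_+;q_{\mathrm{lo}})=a,\qquad G_n(M;d_{\mathrm{lo}})=a,
\]
except that $q_{\mathrm{lo}}=0$ if $n_+=0$ and $d_{\mathrm{lo}}=0$ if $M=0$.
These are the usual Beta quantiles \citep{clopper1934}.
The first branch is $\lsgn=(2q_{\mathrm{lo}}-1)d_{\mathrm{lo}}$ if $q_{\mathrm{lo}}>\frac12$, and $\lsgn=-\infty$ otherwise.
The second is
\[
\lcb=\frac Xn-\frac{2L}{3n}-\sqrt{\Bigl(\frac{2L}{3n}\Bigr)^2+\frac{2\hat sL}{n}},
\qquad
\hat s=\max\bigl\{u\in[M/n,1]:n\,\kl(M/n\,\|\,u)\le L\bigr\},
\]
where $\kl$ is the Bernoulli relative entropy.
All we use about $\hat s$ is that $\hat s\ge M/n$.
Dropping both occurrences of $2L/(3n)$ then gives
\begin{equation}
\label{eq:dominate}
\ell^\star\le\ell^\circ:=\max\Bigl\{\lsgn,\ \frac{X-\sqrt{2LM}}{n}\Bigr\}.
\end{equation}

In round $t$, \method{} compares each candidate with $A_{t-1}$ at the budget \eqref{eq:alloc}.
If none passes, it sets $y_t=0$ and $C_t=C_{t-1}$, where $C_0=0$.
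Otherwise it promotes a passing candidate with the largest $X$ and sets $C_t=C_{t-1}+\max\{\ell^\star,0\}$, with $\ell^\star$ taken from that candidate's comparison.

\begin{theorem}[Validity of all promotions and of the certificate]
\label{thm:main}
Let $\kappa=\max\{\rho,\frac34(1-\rho)\}<1$.
Under Assumptions~\ref{ass:indep} and~\ref{ass:iso}, there is an event of probability at least $1-\kappa\alpha$ on which
\[
\Delta(A_t,A_{t-1})>0\ \text{ whenever }y_t\ne0,
\qquad\text{and}\qquad
V(A_t)-V(A_0)\ge C_t\ \text{ for all }t\ge1.
\]
This remains true if the certificate is built from $\ell^\circ$ in place of $\ell^\star$.
\end{theorem}

Theorem~1 of \citet{sun2026} is the statement for $\ell^\star$ with the weaker probability $1-\alpha$.
Their default $\rho=\frac12$ gives $\kappa=\frac12$.

\section{Comparison with the Original Proof}
\label{sec:comparison}

Table~\ref{tab:comparison} lists what each proof requires.
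Both end with the same union bound over decision histories, and we claim nothing new for that step.
The savings come before it.
The original proof establishes coverage of $\ell^\star$ for gains of either sign and adds the error of the test.
We first ask for the sign of the gain, after which only the test or only the certificate has to be examined.
For positive gains, \eqref{eq:key} replaces the whole Bernstein analysis: the Chernoff--Hoeffding bound for the second moment, its inversion, Bernstein's inequality, the quadratic equation for the deviation, and the substitution of the estimated variance.
The sign test and the two binomial limits are three instances of one observation, \eqref{eq:pvalue} below.

\begin{table}[ht]
\centering
\caption{Ingredients and conclusions of the two proofs.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
& \citet{sun2026} & This paper\\
\midrule
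Concentration inequalities cited & Bernstein; Chernoff--Hoeffding ($\kl$ form) & none\\
Clopper--Pearson coverage & cited & proved\\
Upper confidence bound for the variance & needed & not needed\\
Failure events per comparison & 5 & 1 if $\mu\le0$; 3 if $\mu>0$\\
\midrule
Certificate & $\ell^\star$ & $\ell^\star$ or $\ell^\circ\ge\ell^\star$\\
Failure probability at $\rho=\frac12$ & $\alpha$ & $\alpha/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{Self-improvement and holdout reuse.}
The algorithm and the theorem are those of \citet{sun2026}, and we keep their reduction of $\lsgn$ to its two binomial limits.
A union bound over possible transcripts underlies SparseValidate \citep{dwork2015} and the Ladder \citep{blum2015}, and \citet{feng2022} refine it for trees of approval decisions.
\citet{hamm2026} count histories in the same way to protect several task categories at once.
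Their guarantee uses Hoeffding margins, so it does not cover the exact test or the certificate studied here.
We know of no other proof of the full theorem.

\paragraph{Self-normalized sums and bounds for a mean.}
For $\mu=0$, inequality \eqref{eq:key} is a case of the bound of \citet{efron1969} for symmetric summands.
We borrow his step of conditioning on the magnitudes, together with the exponential method of \citet{chernoff1952} and \citet{hoeffding1963} and the standard monotone coupling of binomials.
Extensions beyond symmetry include those of \citet{pinelis2008}, whose normalizer depends on the unknown distribution, and of \citet{bercu2008} for increments that are heavy on the left.
Empirical Bernstein bounds \citep{maurer2009} apply to all bounded variables and pay an additive term.
Gaffke's bound, recently proved valid by \citet{vlassis2026}, is a different general alternative that we do not use.
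We are not aware of an earlier statement of \eqref{eq:key} for $\mu>0$, or of its proof through disjoint events.

\paragraph{Tests with compatible confidence bounds.}
Errors that belong to disjoint parts of the parameter space need not share a budget.
This is the partitioning principle of multiple testing \citep{finner2002}, and our split according to the sign of $\mu$ is its simplest case.

\section{Discussion}
\label{sec:discussion}

The guarantee of \method{} asks less of a confidence bound than coverage under every distribution.
It asks for coverage when the candidate really is better, and for pass/fail tasks the observed disagreements are then an adequate measure of the noise.
Our argument is specific to pass/fail scores, as is the main theorem of \citet{sun2026}.
Their appendix also treats a variant of the algorithm for scores in $[0,1]$, which we do not reprove.
The direct analogue of \eqref{eq:key} fails there (Remark~\ref{rem:limits}), so some correction such as their Bernstein term is necessary for that variant.

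\appendix

\section{Proofs and Additional Theory}
\label{app:proofs}

The first two subsections concern a fixed pair of systems, so that $Z_1,\ldots,Z_n$ are i.i.d.\ in $\{-1,0,1\}$.
Write
\[
d=\Prob(Z_1\ne0),\qquad q=\Prob(Z_1=1\mid Z_1\ne0),\qquad \theta=2q-1,\qquad \mu=\E Z_1=\theta d,
\]
with $q=\frac12$ if $d=0$.
Then $M\sim\Bin(n,d)$.
Given $M=m$, the nonzero $Z_i$ are $m$ independent signs of mean $\theta$, so $n_+\sim\Bin(m,q)$.

\subsection{A tail bound in terms of the observed disagreements}

For independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$, the count $N(u)=\#\{i:U_i\le u\}$ has law $\Bin(n,u)$ and is nondecreasing in $u$.

\begin{lemma}[Observed disagreements replace the variance]
\label{lem:key}
If $\mu\ge0$ and $L>0$, the event $F=\{X>n\mu+\sqrt{2LM}\}$ has probability at most $e^{-L}$.
\end{lemma}

\begin{proof}
Since $\mu\ge0$, we have $\theta\ge0$, and $F$ forces $M\ge1$.
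Fix $1\le m\le n$ and put $\lambda=\lambda_m=\sqrt{2L/m}$.
From $\cosh\lambda\le e^{\lambda^2/2}$ and $\tanh\lambda\le\lambda$,
\[
\E\bigl[e^{\lambda X}\mid M=m\bigr]=(\cosh\lambda+\theta\sinh\lambda)^m\le e^{L}(1+\lambda\theta)^m.
\]
On $F\cap\{M=m\}$ we have $e^{\lambda X}>e^{2L+n\lambda\mu}\ge e^{2L}(1+\lambda\mu)^n$.
Markov's inequality therefore gives
\[
\Prob(F,\ M=m)
\le e^{-L}\,\frac{(1+\lambda\theta)^m}{(1+\lambda\mu)^n}\binom nm d^m(1-d)^{n-m}
=e^{-L}\,\Prob\bigl(N(d_m)=m\bigr),
\]
where
\[
d_m=\frac{d(1+\lambda_m\theta)}{1+\lambda_m\mu}=1-\frac{1-d}{1+\lambda_m\mu}.
\]
As $\lambda_m$ decreases with $m$, we have $d_1\ge\dots\ge d_n$.
Hence $N(d_m)-m$ is strictly decreasing in $m$, and the events $\{N(d_m)=m\}$ are disjoint.
Summing over $m$ gives $\Prob(F)\le e^{-L}$.
\end{proof}

\subsection{Validity of a single comparison}

The coupling above, with $m$ uniform variables, shows that $G_m(k;u)$ is nondecreasing in $u$.
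Moreover, for $Y\sim\Bin(m,u)$ and $c\ge0$,
\begin{equation}
\label{eq:pvalue}
\Prob\bigl(G_m(Y;u)\le c\bigr)\le c.
\end{equation}
Indeed, the event is $\{Y\ge k\}$ for the least integer $k\ge0$ with $G_m(k;u)\le c$.

Say that a comparison \emph{errs} if it passes and either $\mu\le0$ or $\mu<\ell^\circ$.

\begin{lemma}[Error of one comparison]
\label{lem:one}
A comparison at budget $\delta\in[0,1)$ errs with probability at most $\kappa\delta$.
\end{lemma}

\begin{proof}
Nothing passes at budget zero, so let $\delta>0$.

If $\mu\le0$, then $q\le\frac12$, and passing implies $G_M(n_+;q)\le G_M(n_+;\frac12)\le\rho\delta$.
By \eqref{eq:pvalue}, applied given $M$, this has probability at most $\rho\delta$.

If $\mu>0$, an error requires $\ell^\circ>\mu$.
When $q_{\mathrm{lo}}\le q$ and $d_{\mathrm{lo}}\le d$, we have $\lsgn\le(2q-1)d=\mu$.
So an error requires one of
\[
X>n\mu+\sqrt{2LM},\qquad q_{\mathrm{lo}}>q,\qquad d_{\mathrm{lo}}>d.
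\]
The first has probability at most $e^{-L}=a$ by Lemma~\ref{lem:key}.
The second implies $G_M(n_+;q)\le a$ and the third implies $G_n(M;d)\le a$, so each has probability at most $a$ by \eqref{eq:pvalue}, applied given $M$ for the second.
The total is at most $3a=\frac34(1-\rho)\delta$.
\end{proof}

\subsection{Proof of the main guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the words $h\in\{0,\ldots,K\}^t$, $t\ge1$, whose last letter is nonzero.
Exactly $\binom{t-1}{p}K^{p+1}$ of them have length $t$ and $p$ earlier nonzero letters.
For such a word, let $B^h=f_{t,h_t}(\xi,h_{1:t-1})$.
Let $A^h=B^{h'}$, where $h'$ is the longest proper prefix of $h$ ending in a nonzero letter, and let $A^h=A_0$ if there is none.
Let $E_h$ be the event that the comparison of $B^h$ with $A^h$ at budget $\delta_{t,p}$ errs, whether or not the run ever makes that comparison.

By Assumption~\ref{ass:iso}, the pair $(B^h,A^h)$ is a function of $\xi$ alone, and $E_h$ is measurable in $(\xi,S)$.
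By Assumption~\ref{ass:indep}, we may apply Lemma~\ref{lem:one} for each value of $\xi$ and integrate, so $\Prob(E_h)\le\kappa\delta_{t,p}$.
With \eqref{eq:alloc},
\[
\Prob\Bigl(\bigcup_hE_h\Bigr)
\le\kappa\sum_{t\ge1}\sum_{p=0}^{t-1}\binom{t-1}{p}K^{p+1}\delta_{t,p}
=\kappa\alpha\sum_{t\ge1}\sum_{p=0}^{t-1}w_tv_p\le\kappa\alpha.
\]

Suppose that no $E_h$ occurs.
If $y_t\ne0$, the word $h=y_{1:t}$ has $(B^h,A^h)=(A_t,A_{t-1})$, and its comparison passed without erring.
Thus $\Delta(A_t,A_{t-1})>0$ and, by \eqref{eq:dominate}, $\Delta(A_t,A_{t-1})\ge\ell^\circ\ge\ell^\star$.
For either certificate, it follows that $V(A_t)-V(A_{t-1})\ge C_t-C_{t-1}$.
Both sides vanish when $y_t=0$, so summing over rounds gives $V(A_t)-V(A_0)\ge C_t$.
\end{proof}

\begin{remark}[Other certificates]
Suppose the algorithm uses some other statistic $\ell$ of $Z_1,\ldots,Z_n$ with $\Prob(\mu<\ell)\le(1-\rho)\delta$ whenever $\mu>0$.
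Defining errors through $\ell$ makes the second case of Lemma~\ref{lem:one} immediate, and the theorem holds with $\kappa=\max\{\rho,1-\rho\}$.
\end{remark}

\begin{remark}[Scope of Lemma~\ref{lem:key}]
\label{rem:limits}
The sign condition is needed.
If $Z_1=-1$ with probability $\eta$ and $Z_1=0$ otherwise, then $F$ contains $\{M=0\}$, whose probability tends to one as $\eta\to0$.
The restriction to $\{-1,0,1\}$ cannot be relaxed to $[-1,1]$ either.
If $Z_1\in\{\eta,-1\}$ has mean zero, then with probability tending to one as $\eta\to0$ all $Z_i$ equal $\eta$, and in that case $\sum_iZ_i>(2L\sum_iZ_i^2)^{1/2}$ whenever $n>2L$.
\end{remark}

\end{document}
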